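# Sharp Thresholds for Locating Connected Anomalies on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scan statistics are used to locate a connected cluster of anomalous nodes from noisy data. We determine how many independent replicates of the data this task requires, on every connected graph, when the cluster size $k$ is known. For exact identification, we assume Gaussian noise with known parameters and a cluster covering at most half of the graph. We give a combinatorial formula for the minimax signal strength, correct up to a factor $1+\epsilon$ and an additive constant. For approximate identification, we allow node-dependent laws whose divergences are bounded above and below, and prove an all-or-nothing law. When $k$ and the threshold are large, the best worst-case F1 score jumps from near 0 to near 1. For identical nodes the jump occurs at $\ln|\mathcal C_k|/(kD)$ replicates, where $|\mathcal C_k|$ counts the connected $k$-node sets and $D$ is the Kullback–Leibler divergence. Both thresholds are attained in polynomial time.

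## 1 Introduction

An outbreak or a contamination event affects a connected part of a network, and the analyst must say which part. The usual tool is a scan statistic, which scores connected sets and reports the best one (Kulldorff 1997; Neill 2012). Maximizing this score is NP-hard (Cadena, Chen, and Vullikanti 2017).

Cadena, Basak, Vullikanti, and Deng (2018) account for uncertainty by working with $N$ noisy replicates and optimizing the average or the minimum score. They justify these objectives in a model on $n$ nodes where normal nodes are falsely flagged with probability $p$, observing that $2\ln n/\ln(1/p)$ replicates identify the cluster. Their experiments show the F1 score rising with $N$. This leaves two questions. How many replicates does a given network really need? And must an efficient method use more, given that scanning is NP-hard?

We answer both questions for a cluster of known size $k$. Our contributions are as follows.

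- **The Threshold for Exact Identification.** Under Gaussian noise with known parameters and $k\le n/2$, two obstructions determine the threshold on every connected graph: the number of connected $k$-sets, and product-like families of clusters that we call switches. The polynomial-time algorithm CHAINDECODE matches the resulting bound up to a factor $1+\epsilon$ and an additive constant in signal strength (Theorem 1).
- **An All-or-Nothing Law for the F1 Score.** Suppose the node divergences $D_v$ are bounded below and the $\chi^2$ divergences are bounded above. Let $N^*$ solve $\sum_T\exp(-N^*\sum_{v\in T}D_v)=1$, summing over connected $k$-sets. Below a window around $N^*$, every method has worst-case expected F1 score near 0. Above it, the polynomial-time algorithm RANKSCAN has expected score near 1. The window is $o(N^*)$ when $k,N^*\to\infty$ (Theorem 2).
- **Consequences for Scanning.** In these settings, computational hardness costs nothing at leading order. By contrast, when nodes have unequal variances, the exact maximizer of the standard Gaussian scan statistic can need an arbitrarily large multiple of the optimal number of replicates (Observation 1).

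## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with $n$ nodes, and let $\mathcal C_k$ be its family of connected $k$-node sets. Write $\partial U$ for the nodes outside $U$ that have a neighbor in $U$. Define

$$h=\tfrac1k\ln|\mathcal C_k|,\qquad B=\max\{|\partial U|: U\text{ connected},\ 1\le|U|\le k\}.$$

For node values $x_v$, write $x(U)=\sum_{v\in U}x_v$ and $x^U=\prod_{v\in U}x_v$. We use three known facts.

**Gaussian maxima.** The maximum of $m$ standard normal variables exceeds $\sqrt{2\ln m}+z$, for $z\ge0$, with probability at most $e^{-z^2/2}$. If they are independent, it is at least $\sqrt{2\ln m}-C$ with probability at least $1-\epsilon$, where $C$ depends only on $\epsilon$.

**Leafy trees** (Bankevich and Karpov 2012). A connected graph with at least two nodes, of which $s$ have degree other than 2, has a spanning tree with at least $s/4$ leaves.

**$k$-MST** (Garg 2005). For nonnegative edge costs, a $k$-node tree of at most twice the minimum cost can be found in polynomial time.

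**Lemma 1** *Let $U$ be connected.*

*(a) If $|U|\ge k$ and $Z\subseteq U$, one can find in polynomial time $T\in\mathcal C_k$ with $T\subseteq U$ and $|T\cap Z|\le1+4k|Z|/|U|$.*

*(b) If $k\ge2$ and $|U|\le2k$, then $U$ is the union of at most 15 connected sets of size at most $k/2$.*

*Proof:* Root a spanning tree of $U$ and fix an integer $m\ge1$. While more than $m$ nodes remain, take a deepest node $u$ with at least $m$ proper descendants. Remove subtrees of its children until at least $m$ nodes are gone. Each such bundle has fewer than $2m$ nodes and is connected together with $u$. The final remainder is connected.

For (a), any connected $k$-subset works if $|U|\le2k$. Otherwise $m=k$ gives at least $|U|/(4k)$ bundles. Take the one with fewest nodes of $Z$, add its node $u$, and pass to a connected $k$-subset. For (b), use $m=\lfloor k/4\rfloor$, or singletons if $k\le3$. ∎

## 3 Locating a Cluster From Noisy Replicates

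An unknown set $S\in\mathcal C_k$ is anomalous. Each node $v$ supplies $N$ observations, with law $Q_v$ if $v\in S$ and $P_v$ otherwise. All observations are independent. In our lower bounds, an estimator knows $G$, $k$ and the laws, and has unlimited time.

### 3.1 Problem Formulations

**Exact identification.** Here $P_v=\mathcal N(0,\sigma^2)$ and $Q_v=\mathcal N(\beta,\sigma^2)$ with $\beta>0$. The normalized sums $x_v\sim\mathcal N(\mu\mathbf 1_{v\in S},1)$ are sufficient, where $\mu=\beta\sqrt N/\sigma$.

**Problem 1** *Given $G$, $k\le n/2$, $\mu$ and $x$, return $S$.*

A *switch* of type $(r,\rho,j)$ consists of a set $K$ and $r\rho$ disjoint blocks of $j$ nodes, arranged in $r$ groups of $\rho$ blocks. We require that for any $\lceil r/2\rceil$ groups, and any one block from each, flipping the membership of these blocks in $K$ gives a set in $\mathcal C_k$. Define

$$\mu^*=\max\left\{\sqrt{2h},\ \max_{\text{switches}}\frac{\sqrt{2\ln(r\rho)}+\sqrt{2\ln r}}{\sqrt j}\right\}.$$

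**Approximate identification.** Here the laws may depend on the node. Assume $Q_v\ll P_v$, and let $\ell_v=\ln(dQ_v/dP_v)$ and $D_v=\mathbb E_{Q_v}\ell_v$. We assume that, for some $\Lambda\ge1$ and all $v$,

$$D_v\ge1/\Lambda,\qquad \mathbb E_{P_v}e^{2\ell_v}\le e^{\Lambda}.\tag{1}$$

Then $D_v\le\Lambda$ and $\mathbb E_{Q_v}e^{|\ell_v|}\le e^\Lambda+1$. Condition (1) covers Gaussian, Bernoulli and Poisson data with parameters in fixed ranges that keep $P_v$ and $Q_v$ apart.

**Problem 2** *Given $G$, $k$ and the replicates, return a set $\hat S$ with large expected score $\mathrm{F1}=2|\hat S\cap S|/(|\hat S|+k)$.*

Let $N^*\ge0$ be the unique solution of

$$\sum_{T\in\mathcal C_k}e^{-N^*D(T)}=1.$$

If every $D_v$ equals $D$, then $N^*=h/D$.

## 4 Motivation for new methods and the structure of connected sets

Better optimization of the scan statistic would not settle these problems. For Gaussian node means $\bar x_v$ with an unknown common shift, the likelihood-ratio scan statistic is

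$$F(T)=N\Big(\sum_{v\in T}\bar x_v/\sigma_v^2\Big)_+^2\Big/\sum_{v\in T}\sigma_v^{-2}.$$

**Observation 1** *Fix $M\ge1$, $\epsilon>0$ and a large enough $k$. On the complete graph, give the cluster nodes variance $M$ and the other nodes variance 1, with shift 1. As $n\to\infty$, the maximizer of $F$ over $\mathcal C_k$ is disjoint from $S$ with high probability whenever $N\le M\ln n$. Yet $\lceil3\ln n\rceil$ replicates give RANKSCAN expected F1 score at least $1-\epsilon$.*

*Proof:* Let $z_v=\sqrt N\bar x_v/\sigma_v$. By Cauchy–Schwarz, $F(T)\le\sum_{v\in T}(z_v)_+^2$. The top $k$ normal nodes each have $z_v^2=(2+o(1))\ln n$ and together score $(2k+o(1))\ln n$. A cluster node has $z_v^2\le(1+o(1))\ln n$, so every set meeting $S$ scores less. Finally $\sum_Te^{-2.5\ln n\,D(T)}\to0$, so $N^*\le2.5\ln n$ and Theorem 2 applies. ∎

**Large boundaries create switches.** In Lemma 2 and Section 5.1, $c$ denotes an absolute constant that may change between uses.

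**Lemma 2** *If $k\le n/2$, then $\mu^*\ge\sqrt{2\ln B}+\sqrt{2\ln\min(B,k)}-c$.*

*Proof:* We may assume $B\ge30$. We may also assume $k\ge2$, since $h=\ln n$ for $k=1$. By Lemma 1(b), some connected $U$ with $|U|\le k/2$ has $b\ge B/15$ boundary nodes.

Contract $U$ and take a breadth-first tree of $G$ rooted at it. Let $W$ be the $\lfloor b/2\rfloor$ children of the root with the smallest subtrees. Deleting these subtrees leaves a connected set of at least $n/2\ge k$ nodes.

Put $r=\min(|W|,\lfloor k/2\rfloor)$. Inside the remaining set, grow $U$ to a connected set $K$ of size $k-\lceil r/2\rceil$. The nodes of $W$ give a switch of type $(r,\lfloor|W|/r\rfloor,1)$. It has $r\rho\ge B/90$ and $r\ge\min(B,k)/45$. ∎

**Small boundaries force long paths.** Fix a node $v_0$. A *junction* is $v_0$ or a node of degree other than 2. A *chain* is a path or cycle that starts and ends at junctions and has no junction in its interior. The interior may be empty.

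Suppose $v_0\in S$. If a chain has exactly one end in $S$, then $S$ meets its interior in an initial segment. If both ends are in $S$, then the interior nodes outside $S$ form one segment, possibly empty, which we call its *gap*.

**Lemma 3** *Let $B<k$ and $v_0\in S\in\mathcal C_k$. Then $S$ has at most $61B$ junctions. At most $62B$ chains with nonempty interior have an end in $S$. At most $63B$ junctions outside $S$ are joined to a junction of $S$ by a chain.*

*Proof:* The graph $G[S\cup\partial S]$ has at most $2k$ nodes and preserves the degrees of the nodes of $S$. In any spanning tree of it, the leaves lie in the boundary of the connected set of non-leaves. By Lemma 1(b) there are at most $15B$ leaves. The leafy-tree bound now gives at most $60B$ nodes of degree other than 2.

At most $B$ chains have an interior node in $\partial S$. Every other chain to be counted has its interior inside $S$. At most $60B$ of these belong to a fixed spanning tree on the junctions of $S$. From each remaining one delete an interior node, choosing the node next to the far end if that end is outside $S$. The rest of $S$ stays connected and has all deleted nodes in its boundary, so there are at most $B$ such chains.

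Finally, each outside junction to be counted lies in $\partial S$ or is the far end of one of these $62B$ chains. ∎

**Many extensions yield a widely spread cluster.** The next lemma drives Theorem 2. Its first step, conditioning on a maximizing core, is borrowed from Alweiss et al. (2021). Connectivity then lets us join many independent extensions and cut out a cluster in which the core is negligible.

**Lemma 4** *Let $U_0$ be empty or connected, with $|U_0|\le k$. Let $\mathcal F$ be a family of $t$-subsets of $V\setminus U_0$, with $1\le t\le k$ and $t=k$ if $U_0=\emptyset$. Suppose $U_0\cup F$ is connected for each $F\in\mathcal F$. Let $p_v>0$ satisfy $\sum_{F\in\mathcal F}p^F\ge1$. Let $m\ge2$, and suppose $a_v:=2emk\,p_v/t\le1/4$ for all $v$. Then there is a random pair $A\subseteq T$, with $T\in\mathcal C_k$, such that*

$$|T\setminus A|\le1+16k/m,\qquad \Pr(W\subseteq A)\le2a^W\ \text{ for all }W.$$

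*Proof:* For $K$ contained in a member of $\mathcal F$, put $s=t-|K|$ and

$$\varphi(K)=s!\,(e/t)^s\sum_{F\supseteq K}p^{F\setminus K}.$$

We have $\varphi(\emptyset)>1$, while $\varphi=1$ on $\mathcal F$. So a maximizer $K$ has $s\ge1$. Draw $F\supseteq K$ with probability proportional to $p^{F\setminus K}$. The inequality $\varphi(K\cup W)\le\varphi(K)$ gives

$$\Pr(W\subseteq F\setminus K)\le p^W(es/t)^{|W|}.$$

If $U_0\cup K$ is empty, take $A=T=F$. Otherwise, let $Y$ be the union of $r=\lceil mk/s\rceil\le2mk/s$ independent copies of $F\setminus K$. Summing over the assignments of nodes of $W$ to copies gives $\Pr(W\subseteq Y)\le a^W$.

Each node of a copy lies in an earlier copy with probability at most $1/4$. Thus $\mathbb E(rs-|Y|)\le rs/4$, and $|Y|\ge mk/2$ with probability at least $1/2$. Condition on this event.

The set $U_0\cup K\cup Y$ is a union of connected sets with a common node. Apply Lemma 1(a) to it with $Z=U_0\cup K$, which has at most $2k$ nodes. Take $A=T\setminus Z$. ∎

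It follows that the global count controls the number of competitors near every cluster.

**Lemma 5** *Assume (1). For $S\in\mathcal C_k$ and $1\le t\le k$, let $\mathcal F_t=\{T\setminus S:T\in\mathcal C_k,\ |T\setminus S|=t\}$. There is $c_\Lambda$ such that $\sum_{F\in\mathcal F_t}e^{-\tau_tD(F)}\le1$, where*

$$\tau_t=N^*+c_\Lambda\big(1+N^*/k+\ln(N^*+2)+\ln(k/t)\big).$$

*Proof:* If $t=k$, then $\mathcal F_t\subseteq\mathcal C_k$ and the claim is immediate. If $k<4\Lambda^2$, then $D(T\setminus S)\ge D(T)/(4\Lambda^4)$ for $T\ne S$, and $c_\Lambda\ge16\Lambda^6$ suffices.

Otherwise, suppose the sum exceeds 1. Apply Lemma 4 with $U_0=S$, $p_v=e^{-\tau_tD_v}$ and $m=64\Lambda^2(N^*+2)$. Here $a_v\le e^{-\tau'D_v}$, where $\tau'=\tau_t-\Lambda\ln(2emk/t)$. For large $c_\Lambda$,

$$\tau'\ge N^*+\tfrac12c_\Lambda(1+N^*/k),\tag{2}$$

so $a_v\le1/4$ as required.

The resulting pair has $D(A)\ge(1-\delta)D(T)$, where $\delta=\Lambda^2(1/k+16/m)\le1/2$. Summing over its possible values, and using $2^{k+1}\le e^{2\Lambda D(T)}$, gives

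$$1\le\sum_{T\in\mathcal C_k}e^{-(\tau'(1-\delta)-2\Lambda)D(T)}.$$

Hence $\tau'\le(N^*+2\Lambda)(1+2\delta)\le N^*+2\Lambda^2N^*/k+5\Lambda$. This contradicts (2) for large $c_\Lambda$. ∎

## 5 Proposed Methods

### 5.1 Algorithm for the Exact Formulation

In a connected multigraph, call an edge set *deletable* if removing it preserves connectivity. The deletable sets are the independent sets of the cographic matroid. Two non-bridge edges are in the same *series class* if they lie on the same cycles. These are the parallel classes of that matroid.

> **Algorithm 1:** CHAINDECODE$(G,x,k,\mu,\epsilon)$
>
> Set $\eta=\epsilon^2/100$, $z=\sqrt{2\ln(1/\eta)}$ and $\lambda=\sqrt{2\ln k}+z$.
>
> 1. Call $T\in\mathcal C_k$ *confirmed* if GROW$(v_0)=T$ for at least $(1-\epsilon/8)k$ nodes $v_0\in T$.
> 2. Return the confirmed set with largest $x(T)$, or any set if there is none.
>
> **procedure** GROW$(v_0)$
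>
> 3. If $\mu\ge2\lambda$, return the component of $v_0$ among the nodes with $x_v\ge\mu-\lambda$.
> 4. Otherwise, let $J$ be the junctions reachable from $v_0$ along chains whose ends have $x_v\ge\mu/2$.
> 5. On each chain with exactly one end in $J$, keep the initial segment of the interior, possibly empty, that maximizes $\sum(x_v-\mu/2)$.
> 6. Let $H$ be the multigraph on $J$ whose edges are the chains with both ends in $J$.
> 7. For $j=n,n-1,\dots,1$:
>    - Put the chains of $H$ with fewer than $2j$ interior nodes in bin 0, and call the others *long*.
>    - Put each long non-bridge chain in bin $a\ge1$ if the long chains of its series class have between $2^a$ and $2^{a+1}-1$ interior nodes in total. Let $M_a$ count the interior nodes in bin $a$.
>    - In bin $a$, mark a segment $I$ of $j$ interior nodes if (i) all its initial and final segments have mean below $\mu/2$, and (ii) $\sum_{v\in I}(\mu-x_v)/\sqrt j>\sqrt{2\ln(M_aj^2(a+1)^2/\eta)}$.
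>    - Delete the chains with a marked segment from $H$.
> 8. Return $J$, the kept segments, and the unmarked interior nodes of the chains in line 6.

**Intuition behind the algorithm.** When $B\ge k$, Lemma 2 forces the signal to be strong enough for thresholding. When $B<k$, there are few junctions, and the only delicate task is to find short gaps in long chains. A gap must lie on a cycle, and each series class contains at most one. The algorithm therefore applies a separate multiplicity correction to each size of series class. We show that each correction is unavoidable, because each bin containing a gap yields a switch.

**Theorem 1** *For each $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that the following holds in Problem 1, for every connected $G$ and every $k\le n/2$.*

*(a) If $\mu\ge(1+\epsilon)\mu^*+C$, then for every $S\in\mathcal C_k$, CHAINDECODE returns $S$ with probability at least $1-\epsilon$. It runs in polynomial time.*

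*(b) If $\mu\le\mu^*-C$, then for every estimator there is an $S\in\mathcal C_k$ that it returns with probability at most $\epsilon$.*

*Proof of (a):* The running time is clear. We show that GROW$(v_0)=S$ with probability at least $1-7\eta$ for each fixed $v_0\in S$, and then analyze line 2.

**Step 1: the case $\mu\ge2\lambda$.** We have $\mu-\lambda\ge\sqrt{2\ln B}+z$. This is immediate if $B\le k$, and follows from Lemma 2 otherwise. So with probability at least $1-2\eta$, all of $S$ lies above the threshold and all of $\partial S$ lies below it.

**Step 2: junctions and endpoints when $\mu<2\lambda$.** For large $C$, Lemma 2 forces $B<k$ and

$$\mu^*\ge2\sqrt{2\ln B}-c.\tag{3}$$

Split the interior of each chain with an end in $S$ into maximal runs inside or outside $S$. There are at most three runs per chain. Let $\mathcal E$ be the event that both of the following lie on the correct side of $\mu/2$:

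- the value at every junction counted in Lemma 3;
- the mean of every initial and final segment of every run.

By Lemma 3 and (3), $\Pr(\mathcal E^c)\le cB\sum_{i\ge1}e^{-i\mu^2/8}\le\eta$. On $\mathcal E$, line 4 finds exactly the junctions of $S$, and line 5 finds the correct segments.

**Step 3: every relevant bin yields a switch.** Let $H_j$ consist of the chains with both ends in $S$ and gap length at most $j$. This multigraph is deterministic. It is connected, because $H_0$ is. Form the bins of round $j$ from $H_j$, and suppose bin $a$ contains $g\ge1$ gaps of length $j$. We claim that

$$\sqrt{2\ln M_a}+\sqrt{2\ln g}\le(\mu^*+c)\sqrt j.\tag{4}$$

For $a=0$, Lemma 3 gives $M_0\le124Bj$ and $g\le62B$, so (4) follows from (3).

Now let $a\ge1$, and let the bin draw on $R$ series classes. Then $M_a\le R2^{a+1}$. The set $\Gamma$ of chains of $H_j$ with nonempty gaps is deletable, so $g\le R$.

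*Suppose $R\le3$.* Choose a chain $e$ in the bin with a gap of length $j$, and let $K$ be $S$ together with this gap. The chain $e$ forms a cycle with chains of $H_0$, and its entire series class lies on this cycle. Removing $j$ consecutive interior nodes from any chain of the class therefore leaves a set in $\mathcal C_k$. This gives a switch of type $(1,\rho,j)$ with $\rho\ge2^a/(2j)$. Since $M_a\le12j\rho$ and $g\le3$, (4) follows.

*Suppose $R\ge4$.* Pick one long chain from each class, and contract the components of $H_j$ that remain when these $R$ chains are removed. The resulting multigraph has no cut of one or two edges. It therefore has one vertex or at most $2R/3$ vertices. So some $q=\lceil R/3\rceil$ of the picked chains avoid a spanning tree and form a deletable set $\mathcal I$.

By matroid augmentation, there is $\Gamma'\subseteq\Gamma\setminus\mathcal I$ such that $\mathcal I\cup\Gamma'$ is deletable and $|\Gamma\setminus\Gamma'|\le q$. Let $U$ be $S$ with the gaps of $\Gamma\setminus\Gamma'$ filled in. Then $k\le|U|\le k+qj$.

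No chain in a class of $\mathcal I$ belongs to $\Gamma'$, so all such chains lie wholly in $U$. Moreover, $U$ stays connected if we remove one interior segment of one chain from each of these $q$ classes. The same is true of every connected superset of $U$, since these interior nodes have no neighbors outside $U$.

Put $r=\lfloor q/2\rfloor\ge R/9$. Each long chain of $H_j$ has interior nodes in $S$, so $r\le R\le k$. As $n\ge2k$, we can enlarge $U$, if necessary, to a connected set of size $k+\lceil r/2\rceil$. If instead $U$ is larger than this, the excess is at most $qj$. We remove it from $q-r$ of the chains in $\mathcal I$, each of which has at least $2j$ interior nodes.

Call the resulting set $K$. Each of the other $r$ classes supplies a group of $2^a$ single nodes. This is a switch of type $(r,2^a,1)$. Since $M_a\le18r2^a$ and $g\le9r$, (4) follows.

**Step 4: all gaps are found.** Let $\tau$ be the threshold in test (ii). We have $a\le2\ln M_a$, and $4\sqrt{\ln(a+1)}\le\epsilon\sqrt a+O_\epsilon(1)$. Using (4), for large $C$,

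$$\begin{aligned}\tau+\sqrt{2\ln(gj^2(a+1)^2/\eta)}&\le\sqrt{2\ln M_a}+\sqrt{2\ln g}+4\sqrt{\ln j}+4\sqrt{\ln(a+1)}+2z\\&\le\mu\sqrt j.\end{aligned}$$

The statistic in (ii) is $\mathcal N(\mu\sqrt j,1)$ on a gap of length $j$, and $\mathcal N(0,1)$ on a segment inside $S$. Since $\sum_{j\ge1,\,a\ge0}j^{-2}(a+1)^{-2}<3$, with probability at least $1-6\eta$ test (ii) accepts all of the former and rejects all of the latter, in every bin of every $H_j$.

Assume this event and $\mathcal E$. We show by induction that $H=H_j$ at the start of round $j$.

A gap of length $j$ lies on a non-bridge chain, so it belongs to a bin and passes both tests. A segment inside $S$ fails (ii). Any other segment of length $j$ meets a gap of length at most $j$ and sticks out of it. The protruding part is an initial or final segment of a run inside $S$, so (i) fails. Round $j$ thus marks exactly the gaps of length $j$, and GROW returns $S$.

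**Step 5: selecting the answer.** By Markov's inequality, $S$ is confirmed with probability at least $1-56\eta/\epsilon$. Any other confirmed set then shares at most $\epsilon k/4$ nodes with $S$. With probability at least $1-2\eta$, every $T\in\mathcal C_k$ with such an overlap satisfies

$$x(T)\le\epsilon k\mu/4+k\sqrt{2h}+z\sqrt k<k\mu-z\sqrt k\le x(S).$$

The total failure probability is at most $56\eta/\epsilon+2\eta\le\epsilon$. ∎

*Proof of (b):* First suppose $\mu\le\sqrt{2h}-C$, and draw $S$ uniformly from $\mathcal C_k$. Its log-likelihood ratio against pure noise is $\mathcal N(k\mu^2/2,k\mu^2)$. Put $y=k\mu^2/2+C\mu\sqrt k$. Splitting on whether this ratio exceeds $y$ bounds the success probability by

$$e^{-C^2/2}+e^{y}/|\mathcal C_k|\le2e^{-C^2/2}.$$

Otherwise, some switch has $\mu\sqrt j\le\sqrt{2\ln(r\rho)}+\sqrt{2\ln r}-C$. Draw $S$ uniformly from its sets. Each block has an independent sufficient statistic, which is $\mathcal N(\mu\sqrt j,1)$ if the block is flipped and $\mathcal N(0,1)$ otherwise. The Bayes estimator maximizes the sum of these statistics over the flipped blocks.

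If $r\ge2$, the unused groups contain at least $r\rho/3$ blocks, and at least $r/2$ blocks are flipped. By the bounds on Gaussian maxima, with probability at least $1-\epsilon$ a block in an unused group beats a flipped block. Exchanging the two gives a more likely set of the switch, so the Bayes estimator fails. If $r=1$, then $\rho\ge2$, and we use the other $\rho-1$ blocks of the group in the same way. ∎

### 5.2 Algorithm for the Approximate Formulation

Let $Y_v$ be the sum of $\ell_v$ over the replicates at $v$. Algorithm 2 ranks nodes by $Y_v/D_v$. For Poisson counts with a common relative risk above 1, this is the ranking by count over baseline used by Neill (2012). For Gaussian data with a common positive shift, it is the ranking by sample mean. In both cases the signal strength need not be known.

> **Algorithm 2:** RANKSCAN$(G,\text{ranking},k,N)$
>
> 1. For $i=1,\dots,n$, let $O$ be the top $i$ nodes and compute $T=$ COMPLETE$(O)$. Return the first $T$ with $|T\setminus O|\le25k/N$.
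>
> **procedure** COMPLETE$(O)$
>
> 2. If $G[O]$ has a component with at least $k$ nodes, return a connected $k$-subset of it.
> 3. Set $O'=O$. Call a component of $G[O']$ *small* if it has fewer than $N$ nodes. While some node outside $O'$ is adjacent to at least $N$ small components, add it to $O'$.
> 4. Give cost 0 to edges inside $O'$ and cost 1 to all others. Compute a 2-approximate $k$-MST.
> 5. Let $U$ be its node set together with all components of $G[O']$ that it meets. Return the set given by Lemma 1(a) for $Z=U\setminus O$.

**Intuition behind the algorithm.** Above the threshold, any connected $k$-set made almost entirely of high-ranking nodes is close to $S$. So it is enough to find one such set, and for this a constant-factor tree algorithm suffices. Line 3 deals with hubs, where edge costs are a poor proxy for node costs.

**Lemma 6** *If some $S\in\mathcal C_k$ has $|S\setminus O|\le k/N^2$, then COMPLETE returns $T\in\mathcal C_k$ with $|T\setminus O|\le25k/N$.*

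*Proof:* If line 2 does not return, then $S\not\subseteq O$, so $k\ge N^2$. Each node added in line 3 absorbs at least $N$ nodes that never again lie in a small component. Added nodes therefore make up at most a $1/N$ fraction of each final component.

We next bound the optimal tree cost. It is 0 if $S\subseteq O'$. Otherwise, contract the components of $G[O']$ that meet $S$. Together with $S\setminus O'$ they form a connected graph. Each of them is adjacent to a node of $S\setminus O'$, so at most $N|S\setminus O'|\le k/N$ vertices of this graph are not large components.

Grow a connected subgraph until it represents at least $k$ nodes. It uses at most $\lceil k/N\rceil$ large components, so its spanning tree costs at most $2k/N$.

The tree in line 4 thus has at most $4k/N+1$ nodes outside $O'$. Hence $|U\setminus O|\le6|U|/N$, and Lemma 1(a) gives $|T\setminus O|\le1+24k/N\le25k/N$. ∎

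**Theorem 2** *For each $\epsilon\in(0,1)$ and $\Lambda\ge1$ there is $C$ such that the following holds for every connected $G$, every $k\le n$, and all laws satisfying (1). Put*

$$w=C\Big(1+\sqrt{N^*\ln(N^*+2)}+N^*/k\Big).$$

*(a) If $N\ge N^*+w$, then for every $S\in\mathcal C_k$, RANKSCAN has expected F1 score at least $1-\epsilon$. It runs in polynomial time.*

*(b) If $N\le N^*-w$, then every estimator has expected F1 score at most $\epsilon$ on some $S\in\mathcal C_k$.*

*Proof of (a):* By (1) and Bernstein's inequality, there is $c_1=c_1(\Lambda)$ such that $\theta=N-c_1\sqrt{N\ln N}$ satisfies $\Pr(Y_v<\theta D_v)\le N^{-3}$ for $v\in S$. For $v\notin S$, Markov's inequality gives $\Pr(Y_v\ge\theta D_v)\le e^{-\theta D_v}$.

The set $O=\{v:Y_v\ge\theta D_v\}$ is an initial segment of the ranking. With probability at least $1-1/N$, we have $|S\setminus O|\le k/N^2$. By Lemma 6, the algorithm then stops no later than $O$, so its output satisfies $|T\setminus O|\le25k/N$.

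Suppose $t=|T\setminus S|\ge\epsilon k/2$. Then some $F\in\mathcal F_t$ has at most $50t/(\epsilon N)$ nodes outside $O$, so $D(F\cap O)\ge(1-50\Lambda^2/(\epsilon N))D(F)$. For a fixed $F$, this has probability at most

$$2^t\exp\big(-(\theta-50\Lambda^2/\epsilon)D(F)\big).$$

For large $C$, we have $c_1\sqrt{N\ln N}\le(N-N^*)/2$, as one checks separately for $N\le2N^*$ and $N>2N^*$. Consequently $\theta-50\Lambda^2/\epsilon\ge\tau_t+\Lambda\ln(16/\epsilon)$ for all $t\ge\epsilon k/2$.

By Lemma 5, the sum over $F$ and $t$ is at most $\sum_{t\ge1}(\epsilon/8)^t\le\epsilon/4$. The expected score is at least $1-\epsilon/2-\epsilon/4-1/N\ge1-\epsilon$. ∎

*Proof of (b):* The hypothesis implies $N^*\ge C$ and $k\ge C$. Apply Lemma 4 with $U_0=\emptyset$, $\mathcal F=\mathcal C_k$, $p_v=e^{-N^*D_v}$ and $m=N^*$. For large $C$, we have $a_v\le1/4$ and

$$a_ve^{ND_v}\le2eN^*e^{-w/\Lambda}\le e^{-w/(2\Lambda)}.\tag{5}$$

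Let $\pi$ be the law of the resulting pair $(A,T)$, and put $u=1+16k/N^*$. Generate data with cluster $T$, and draw $(A',T')$ from the posterior. We show that $W=A\cap A'$ is small.

Write $L_U=e^{Y(U)}$ and $\bar L=\mathbb E_\pi L_T$. Let $\mathbb P_0$ be the law of the data with no cluster. The two pairs and the data have joint density $L_TL_{T'}/\bar L$ with respect to $\pi\otimes\pi\otimes\mathbb P_0$.

Put $\gamma=\epsilon^2/16$, and let $s^2=s^2(\Lambda)$ bound every $\mathrm{Var}_{Q_v}\ell_v$. Each of the following events fails with probability at most $\gamma$:

$$\bar L\ge\gamma,\qquad\sum_{v\in T}(Y_v-ND_v)_+\le ks\sqrt N/\gamma.$$

On the second event, $L_W\le\exp(ND(W)+ks\sqrt N/\gamma)$.

The set $(T\cap T')\setminus W$ has at most $2u$ nodes, so (1) gives $\mathbb E_0[L_TL_{T'\setminus W}]\le e^{2uN\Lambda}$. Summing over subsets of $A$, Lemma 4 and (5) give

$$\mathbb E_{\pi\otimes\pi}\big[e^{ND(W)}\mathbf 1_{|W|\ge\gamma k}\big]\le2^{k+1}e^{-\gamma kw/(2\Lambda)}.$$

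Now factor $L_TL_{T'}=L_W\cdot L_TL_{T'\setminus W}$. The probability that both events hold and $|W|\ge\gamma k$ is at most

$$\frac2\gamma\exp\left(k\left[\ln2+\frac{s\sqrt{N^*}}{\gamma}+\frac{2\Lambda N^*}{k}+32\Lambda-\frac{\gamma w}{2\Lambda}\right]\right),$$

which is at most $\gamma$ for large $C$. Thus $\mathbb E|W|\le4\gamma k$.

Let $y_v=\Pr(v\in A\mid\text{data})$, so that $\mathbb E\sum_vy_v^2=\mathbb E|W|$. Every nonempty estimate $\hat S$ has

$$\mathrm{F1}\le2u/k+|\hat S\cap A|/\sqrt{k|\hat S|}.$$

By Cauchy–Schwarz, the expected score is at most $2u/k+2\sqrt\gamma\le\epsilon$. ∎

## 6 Consequences

We report no experiments, and instead evaluate the theorems in several settings.

**No computational gap for exact identification.** Consider any sequence of instances of Problem 1 in which some estimator has worst-case success probability tending to 1. Deleting either of two leaves from a $(k+1)$-node tree gives two clusters that differ by one swap, so $\mu\to\infty$. The additive constants in Theorem 1 are then negligible. Letting $\epsilon\to0$ slowly, CHAINDECODE succeeds with probability tending to 1 using $1+o(1)$ times as many replicates.

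**Graphs with no node of degree 2.** Here Lemma 3 gives $k\le61B$, and Theorem 1 holds with $\mu^*$ replaced by

$$\max\big\{\sqrt{2h},\ \sqrt{2\ln B}+\sqrt{2\ln k}\big\}.$$

Part (b) follows from Lemma 2. For part (a), only Steps 1 and 5 are needed, and they use only this quantity.

**Bounded degree.** If the maximum degree is $\Delta$, then $|\mathcal C_k|\le n(e\Delta)^k$ (Borgs et al. 2013). For fixed $\Delta$, $\Lambda$ and $\epsilon$, and $k\ge\ln n$, a constant number of replicates therefore gives expected F1 score $1-\epsilon$. In the noise model of Cadena et al. (2018), where $D=\ln(1/p)$,

$$N^*\le\frac{\ln(e\Delta)+(\ln n)/k}{\ln(1/p)}.$$

If also the minimum degree is at least 3 and $k\le n/2$, then $B=\Theta(k)$. The threshold for exact identification under Gaussian noise is then $(8+o(1))(\sigma/\beta)^2\ln k$ replicates as $k\to\infty$.

## 7 Related Work

Most theory for graph scan statistics concerns testing whether a cluster exists (Arias-Castro, Candès, and Durand 2011; Sharpnack, Krishnamurthy, and Singh 2013; Qian and Saligrama 2014). For locating it, Chitra et al. (2021) study the bias of the scan maximizer and point out its lack of guarantees for connected sets. Wang, Neill, and Chen (2022) recalibrate nonparametric scans, partly through percolation. Krishnamurthy (2016) bounds the minimax risk of exact recovery for general Gaussian families, and Yu, Madrid Padilla, and Rinaldo (2022) study partition recovery on general graphs. The threshold for unstructured sparse vectors, which is the complete-graph case of Theorem 1, is known (Butucea et al. 2018).

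The closest work to Theorem 2 is that of Hou and Liu (2026). For identically distributed coordinates and families satisfying an overlap condition, they show that maximum likelihood achieves almost exact recovery at the first-moment threshold. They prove an all-or-nothing law for Gaussian noise and certain other laws, and leave a general theory of exact recovery open. Lemma 5 shows that connected sets satisfy an overlap bound of this kind in every graph. Theorem 2 adds a polynomial-time algorithm, node-dependent laws, an explicit window, and the all-or-nothing law for all laws satisfying (1). For general planted families, such a law can fail (Mossel et al. 2023; Lee et al. 2025).

Besides the conditioning step of Alweiss et al. (2021), we use the posterior-overlap method of Niles-Weed and Zadik (2020) and Mossel et al. (2022). The count of deletable edges in Step 3 is a standard property of 3-edge-connected graphs. Following a greedy step with a tree algorithm is in the spirit of Khuller, Purohit, and Sarpatwar (2014).

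## 8 Conclusions

Under the stated noise assumptions, the number of replicates needed to locate a connected cluster of known size is determined by the combinatorics of the graph, and polynomial time suffices to reach it at leading order. The algorithms do this without maximizing a scan statistic or computing either threshold. We have not treated dependent noise, exact identification for non-Gaussian laws, or the exact F1 curve inside the transition window.
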